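\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,booktabs,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathbf{X}}
\DeclareMathOperator{\Var}{var}

\begin{document}

\title[Importance sampling correction with unbounded weights]
{Importance sampling correction of reversible MCMC with unbounded weights:
a finite-sample ordering and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Franks and Vihola compared the asymptotic variance of an importance sampling
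corrected reversible chain with that of an exact chain, losing a factor equal to
the supremum of the weight. We determine how far this factor can be lowered.
Take an exact and an approximate Metropolis--Hastings chain with a common
proposal, start both from the exact target, and let $c_N$ be the upper $1/N$
quantile of the weight under that target. For every square-integrable function,
the error after $Nc_N$ corrected iterations is bounded, in probability and up to
a universal factor, by the root mean square error of $N$ exact iterations plus
that of $N$ independent draws. No condition on mixing or on moments of the weight
is needed. For every law of the weight, we construct examples in which $Nc_N$
corrected iterations are worth only $O(N)$ exact ones.
With unbiased estimators, the quantile of the marginal weight suffices against
delayed acceptance. Against the pseudo-marginal chain it suffices after a further
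factor $N$, which is necessary in general. The ordering does not extend to mean
square errors, even for bounded weights. Finally, if the weight has a $p$th moment
under the target and the exact chain has spectral gap $\gamma$, the corrected
asymptotic variance of a bounded function is $O(\gamma^{-1-1/p})$, and this
exponent is optimal.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\nu$ be a probability on a space $\X$ whose expectations are wanted, and let
$\mu$ be an approximation of it, with weight $w=\ud\nu/\ud\mu$. One may average
along a $\nu$-reversible Markov chain $L$, or run a cheaper $\mu$-reversible chain
$K$ and apply an importance sampling (IS) correction afterwards \cite{VHF}.
Franks and Vihola \cite[Sections 3 and 6]{FV} proved that, for the usual pairs
$(K,L)$ and $\bar f=f-\nu(f)$, the asymptotic variances satisfy
\begin{equation}\label{eq:FV}
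\Var(K,w\bar f)+\Var_\mu(w\bar f)\le\|w\|_\infty\,[\Var(L,f)+\Var_\nu(f)].
\end{equation}
Thus $N\|w\|_\infty$ corrected iterations are essentially as good as $N$ exact
ones when $N$ is large.

The supremum is infinite for two normal distributions with a common covariance
and different means, and also for log-normal likelihood estimators. We ask what
can take its place. We first describe the answer in the simplest setting.

\subsection{The two estimators}
Call $(K,L)$ a \emph{Metropolis--Hastings (MH) pair} if $K$ and $L$ are the MH
kernels with targets $\mu$ and $\nu$ and the same proposal density. Let $(Z_k)$ be
a stationary $L$-chain and $(X_k)$ a $K$-chain. The exact and corrected estimators
of $\nu(f)$ are
\[
\frac1N\sum_{k=1}^Nf(Z_k)
\qquad\text{and}\qquad
E_n(f)=\frac{\sum_{k=1}^nw(X_k)f(X_k)}{\sum_{k=1}^nw(X_k)} .
\]
We write $\P_\nu$ for the law of $(X_k)$ when $X_1\sim\nu$. Under this law both
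methods have the same initial distribution, and $E_n(f)$ is almost surely well
defined.

\subsection{Measuring the error}
For $f\in L^2(\nu)$, set
\begin{align}
R_N(L,f)^2&=\E\Big[\Big(\frac1N\sum_{k=1}^N\bar f(Z_k)\Big)^2\Big]
+\frac{\Var_\nu(f)}N,\label{eq:R}\\
S(L,f)&=\Var(L,f)+\Var_\nu(f).\notag
\end{align}
The first quantity is the finite-sample form of the bracket in \eqref{eq:FV}:
Lemma \ref{lem:poisson} shows that $NR_N^2\to S$ and $NR_N^2\le2S$. For a
measurable $g\ge0$, its upper $1/N$ quantile under $\nu$ is
\[
c_N(g)=\min\{c\ge0:\ \nu(g>c)\le1/N\}.
\]
This is roughly the largest value of $g$ among $N$ independent draws from $\nu$.

\subsection{Comparing the errors}
For MH pairs, Theorems \ref{thm:comparison} and \ref{thm:lower} give the following.

\begin{corollary}\label{cor:intro}\leavevmode
\begin{enumerate}[(i)]
\item For every MH pair, $f\in L^2(\nu)$, $N\ge1$ and $n\ge Nc_N(w)$,
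\[
\P_\nu\big(|E_n(f)-\nu(f)|>t\,R_N(L,f)\big)\le16/t,\qquad t>0 .
\]
\item For every possible law of $w$ under $\nu$ and every $N\ge2$, there are an MH
pair with this law and an indicator $f$ with $0<S(L,f)<\infty$ such that, for all
$n\le Nc_N(w)$,
\[
\P_\nu\Big(|E_n(f)-\nu(f)|\ge\tfrac1{18}\sqrt{S(L,f)/N}\Big)\ge1/4 .
\]
\item For every such law with unbounded support, there are an MH pair with this
law and a bounded $f$ such that $S(L,f)<\infty$, but
$\sqrt n\,[E_n(f)-\nu(f)]$ is not tight under $\P_\nu$.
\end{enumerate}
\end{corollary}

Given $n$, let $N$ be the largest integer with $Nc_N(w)\le n$, and apply (i) with
$N$ and (ii) with $N+1$. In the worst case over MH pairs with the given weight law
and over $f$, the $80\%$ quantile of the error is then within universal factors of
$\sqrt{S(L,f)/N}$. In this sense, $n$ corrected iterations are worth $N$ exact
ones. By (i) and (iii), a weight law guarantees that the rate $n^{-1/2}$ is
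inherited from the exact chain if and only if it has bounded support.

Standard tail bounds turn (i) into the following sample sizes.
\begin{center}
\begin{tabular}{ll}
\toprule
Weight under $\nu$ & Sufficient $n$\\
\midrule
bounded & $N\|w\|_\infty$\\
$\log w\sim\mathcal N(s^2/2,s^2)$ & $N\exp\big(s^2/2+s\sqrt{2\log N}\big)$\\
$\nu(w^p)<\infty$ & $N^{1+1/p}\,\nu(w^p)^{1/p}$\\
$\nu(w)=1+\chi^2(\nu\,\|\,\mu)<\infty$ & $N^2\,\nu(w)$\\
\bottomrule
\end{tabular}
\end{center}
The second row covers the two examples mentioned above, where the loss is
therefore only $N^{o(1)}$. The exponent $1+1/p$ is optimal under a moment bound:
apply (ii) to the law with mass $2/N$ at $N^{1/p}$ and the rest at $1$.

\subsection{Previous work}
Inequality \eqref{eq:FV} extends the orderings of \cite{Peskun,CPS,Tierney} to two
invariant measures. For chains with unbiased estimators, \cite{FV} also gives a
version which requires a bounded marginal weight and has an additional variance
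term.

Unbounded weights are well studied for independent draws from $\mu$. The
truncation argument of Chatterjee and Diaconis \cite[Theorem 1.1]{CD} bounds the
mean absolute error of IS by
$\|f\|_{L^2(\nu)}[(c/n)^{1/2}+2\nu(w>c)^{1/2}]$, where $c$ is the truncation
level. Our upper bound has the same shape, with the norm of $f$ replaced by
$\sqrt NR_N(L,f)$. For independent draws and fixed accuracy, a quantile of fixed
level suffices. Theorem \ref{thm:lower} shows that for chains the level must in
general shrink as the autocorrelation time grows. With independent proposals from
$\mu$, IS has been compared with MH in asymptotic variance \cite{DL} and in bias
\cite{DJKW}, in both cases allowing unbounded weights.

Andrieu, Lee, Power and Wang \cite[Section 3]{ALPW} compare two chains with a
common invariant measure by separating the transitions on which a Peskun type
inequality holds from the others. We borrow this idea. They obtain convergence
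rates over classes of functions, and note in their Remark 34 that they found no
elegant counterpart of the asymptotic variance comparison. Theorem
\ref{thm:general} is a comparison for each individual function, in terms of a
different measure of error.

Our proofs also use averaged solutions of the Poisson equation as in \cite{WW},
the forward--backward martingale decomposition \cite{LZ,NPSS}, and a covering
argument of the kind familiar from maximal ergodic theorems. To our knowledge, the
finite-sample ordering and the lower bound for each weight law are new.

\subsection{Outline}
Section \ref{sec:notation} fixes notation. Section \ref{sec:ordering} states the
ordering for general and augmented kernels, and Section \ref{sec:application}
applies it to pseudo-marginal (PM) and delayed-acceptance (DA) chains. The lower
bounds are in Section \ref{sec:lower}. Section \ref{sec:moments} returns to
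asymptotic variances, and Section \ref{sec:discussion} discusses the scope of the
results. Appendices \ref{app:ordering} and \ref{app:application} prove the upper
bounds, and Appendices \ref{app:lower} and \ref{app:toy} contain the constructions.

\section{Notation and definitions}\label{sec:notation}

\subsection{Notation}
All spaces are standard Borel, and $N,n$ are positive integers. Throughout,
$\nu\ll\mu$, the weight $w=\ud\nu/\ud\mu$ is finite, $K$ is $\mu$-reversible and
$L$ is $\nu$-reversible. Irreducibility is not assumed. We write
$\mu\otimes K$ for the symmetric measure $\mu(\ud x)K(x,\ud x')$, and $\Delta$ for
the diagonal of $\X^2$. In an integral over $\X^2$, $g$ and $g'$ stand for $g(x)$
and $g(x')$. For $h\in L^1(\mu)$ and the stationary $K$-chain, let
\[
M_n(h)=\E_\mu\max_{1\le m\le n}\Big|\sum_{k=1}^mh(X_k)\Big| .
\]

\subsection{Definitions}
The Dirichlet form of $L$ is $\cE_L(g)=\frac12\int(g-g')^2\,\ud(\nu\otimes L)$. Its
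spectral gap is the largest $\gamma$ such that $\gamma\Var_\nu(g)\le\cE_L(g)$ on
$L^2(\nu)$. The asymptotic variance $\Var(L,f)$ is the limit of the variance of
$N^{-1/2}\sum_{k=1}^Nf(Z_k)$. If $e_f$ is the spectral measure of $\bar f$ for
$L$, we have the standard identities \cite{KV,CPS}
\[
S(L,f)=\int_{[-1,1]}\frac{2\,e_f(\ud\lambda)}{1-\lambda}
=\sup_{g\in L^2(\nu)}\big\{4\nu(\bar fg)-2\cE_L(g)\big\}\in[0,\infty].
\]
Bounded functions are dense in $L^2(\nu)$, so optimising over multiples of $g$
gives
\begin{equation}\label{eq:var}
S(L,f)=\sup_{g\text{ bounded}}\frac{2\,\nu(\bar fg)^2}{\cE_L(g)},
\end{equation}
where $0/0=0$. The same definitions apply to $(\mu,K)$.

\section{Finite-sample ordering for importance sampling}\label{sec:ordering}

\subsection{General case}
We require a Peskun type inequality only on a set of large $\nu$-measure.

\begin{assumption}\label{a:general}
There are constants $c,\delta\ge0$ and a measurable set $G$ with
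$\nu(\X\setminus G)\le\delta$ such that $\nu\otimes L\le c\,\mu\otimes K$ on
$G^2\setminus\Delta$.
\end{assumption}

\begin{theorem}\label{thm:general}
Under Assumption \ref{a:general}, let $f\in L^2(\nu)$ and $N,n\ge1$, and put
\[
\Gamma=1+2\sqrt{N\delta}+5\sqrt{Nc/n}.
\]
Then, for all $\epsilon>0$,
\begin{align}
n^{-1}M_n(w\bar f)&\le\Gamma\,R_N(L,f),\label{eq:L1}\\
\P_\nu\big(|E_n(f)-\nu(f)|>\epsilon\big)&\le2\,\Gamma\,R_N(L,f)/\epsilon.
\label{eq:weak}
\end{align}
\end{theorem}

\begin{remark}
The proof is in Appendix \ref{app:ordering}. We note three consequences.
\begin{enumerate}[(i)]
\item Bound \eqref{eq:weak} holds even when the average of the weights, which is
the denominator of $E_n(f)$, is far from having converged.
\item If $\mu=\nu$ and $K(x,\cdot)\ge\beta(x)L(x,\cdot)$ away from $x$, as in
\cite[Remark 34]{ALPW}, the theorem applies with $G=\{\beta\ge1/c\}$.
\item The roles of the chains can be exchanged. An MH pair satisfies
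$\nu\otimes L\ge(w\wedge w')\,\mu\otimes K$ off $\Delta$. Suppose that $w>0$,
$w\bar f\in L^2(\mu)$, $\mu(w<1/c)\le1/N$ and $n\ge Nc$. Then \eqref{eq:L1} gives
$\E|n^{-1}\sum_{k=1}^n\bar f(Z_k)|\le8R_N(K,w\bar f)$. So the infimum of $w$ in the
reverse inequality of \cite{FV} can also be replaced by a quantile.
\end{enumerate}
\end{remark}

\subsection{Augmented kernels}
Let $\X=\mathbf T\times\mathbf Y$, with points $x=(\theta,y)$. As in \cite{FV}, the
kernel $K$ is \emph{augmented} if
\begin{equation}\label{eq:aug}
\mu(\ud x)=\dot\mu(\ud\theta)Q_\theta(\ud y),\qquad
K(x,\ud x')=\dot K(\theta,\ud\theta')Q_{\theta'}(\ud y'),
\end{equation}
where $\dot K$ is $\dot\mu$-reversible and $Q$ is a probability kernel. In this
case it is enough that the inequality of Assumption \ref{a:general} holds on
average.

\begin{assumption}\label{a:aug}
$K$ is augmented, and $G$ is a measurable set with $\nu(\X\setminus G)\le\delta$.
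The restriction of $\nu\otimes L$ to $G^2\setminus\Delta$ has a density $\ell$ with
respect to $\mu\otimes K$, and
\begin{enumerate}[(a)]
\item $\iint\ell(x,x')\,Q_\theta(\ud y)Q_{\theta'}(\ud y')\le c$ for
$\dot\mu\otimes\dot K$-a.e.\ $(\theta,\theta')$,
\item $\int\ell(x,x')\,K(x,\ud x')\le c$ for $\mu$-a.e.\ $x$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:aug}
Under Assumption \ref{a:aug}, the conclusions of Theorem \ref{thm:general} hold
with $\Gamma=1+2\sqrt{N\delta}+8\sqrt{Nc/n}$.
\end{theorem}

This is also proved in Appendix \ref{app:ordering}.

\section{Pseudo-marginal and delayed-acceptance chains}\label{sec:application}

\subsection{Kernels}
Let $K$ be as in \eqref{eq:aug}. The variable $y$ carries the randomness of an
unbiased estimator. The \emph{marginal weight} is
$w^*(\theta)=\int w(\theta,y)Q_\theta(\ud y)$, and the marginal of $\nu$ is
$\dot\nu=w^*\dot\mu$. If the approximation is itself estimated, we include its
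auxiliary variables in $\theta$. We consider two kinds of exact kernel $L$.

\begin{enumerate}
\item[(PM)] The measure $\dot\mu$ and a proposal $q$ have densities with respect to
a $\sigma$-finite measure $\ud\theta$, and $\dot K$ is the MH kernel with this
target and proposal. Write $\kappa=\dot\mu(\theta)q(\theta,\theta')$ and
$\kappa'=\dot\mu(\theta')q(\theta',\theta)$. The kernel $L$ draws
$\theta'\sim q(\theta,\cdot)$ and $y'\sim Q_{\theta'}$, and accepts with probability
$1\wedge(\kappa'w')/(\kappa w)$ \cite{AR}.
\item[(DA)] The kernel $\dot K$ is any $\dot\mu$-reversible kernel, and
$\dot K_0\le\dot K$ is a $\dot\mu$-reversible sub-Markov kernel. The kernel $L$
draws $\theta'$ from $\dot K_0(\theta,\cdot)$ and $y'\sim Q_{\theta'}$, and accepts
with probability $1\wedge w'/w$ \cite{CF}. With the remaining probability it does
not move.
\end{enumerate}
The two DA variants of \cite{FV} are obtained by taking $\dot K_0$ to be the
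accepted part of $\dot K$, or all of $\dot K$. An MH pair is the case (PM) with
$\mathbf Y$ a single point.

\subsection{Comparison with the corrected estimator}

\begin{theorem}\label{thm:comparison}
For all $f\in L^2(\nu)$, $N\ge1$ and $t>0$,
\[
\P_\nu\big(|E_n(f)-\nu(f)|>t\,R_N(L,f)\big)\le C/t
\]
in each of the following cases:
\begin{enumerate}[(i)]
\item $L$ is PM or DA, $n\ge Nc_N(w)$ and $C=16$;
\item $L$ is DA, $n\ge Nc_N(w^*)$ and $C=22$;
\item $L$ is PM, $n\ge N^2c_N(w^*)$ and $C=24$.
\end{enumerate}
\end{theorem}

Cases (ii) and (iii) place no restriction on the noise of the estimator. In
particular, $w\bar f$ need not be in $L^2(\mu)$. The proof is in Appendix
\ref{app:application}.

\section{Lower bounds}\label{sec:lower}

\subsection{An arbitrary law of the weight}
Since $\nu(1/w)=\mu(w>0)$, the law of $w$ under $\nu$ is a probability $F$ on
$(0,\infty)$ with $\int s^{-1}F(\ud s)\le1$. We call any such $F$ a \emph{weight
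law}, and write $c_N$ for its upper $1/N$ quantile. From
$1-1/N\le F((0,c_N])\le c_N$ we see that $Nc_N\ge N-1$.

\begin{theorem}\label{thm:lower}
Let $F$ be any weight law.
\begin{enumerate}[(i)]
\item Let $N\ge2$ and $m\in[1/N,1/2]$. There are an MH pair with weight law $F$ and
a set $A$ with $\nu(A)=m$ such that
\[
6m^2N\le S(L,\one_A)\le294\,m^2N
\]
and $\P_\nu(X_1,\dots,X_n\notin A)\ge1/4$ for all $n\le Nc_N$.
\item Let $\epsilon_N>0$ tend to zero. There are an MH pair with weight law $F$ and
a function $f$ with $|f|\le1$ and $S(L,f)<\infty$ such that
\[
\limsup_{N\to\infty}\,
\P_\nu\Big(|E_{\lfloor Nc_N\rfloor}(f)-\nu(f)|\ge\epsilon_N/\sqrt N\Big)\ge1/8 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The construction is in Appendix \ref{app:lower}.
\begin{enumerate}[(i)]
\item If the chain avoids $A$, the error for $f=\one_A$ is
$m\ge\frac1{18}\sqrt{S(L,f)/N}$. This is Corollary \ref{cor:intro}(ii). If $F$ has
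unbounded support, then $c_N\to\infty$, and the choice $\epsilon_N=c_N^{-1/4}$
for $N\ge2$ gives Corollary \ref{cor:intro}(iii).
\item The ratio $S(L,\one_A)/\Var_\nu(\one_A)$ is of order $mN$, so the examples
cover all autocorrelation times from order $1$ to order $N$. With $m=1/2$, the
corrected chain misses half of the target.
\item Truncating or smoothing the weights does not help. If the chain avoids $A$,
the output $(X_k,w(X_k),f(X_k))_{k\le n}$ is the same for $f=\one_A$ and
$f=-\one_A$. Hence any estimator which is a function of this output has, for one
of these two functions, error at least $m$ with probability at least $1/8$.
\end{enumerate}
\end{remark}

\subsection{The tail of the error}
The error of the exact chain exceeds $tR_N$ with probability at most $t^{-2}$. The
weaker tail $1/t$ in Theorem \ref{thm:comparison} cannot be improved, even when
$\|w\|_\infty$ is close to one.

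\begin{proposition}\label{prop:tail}
Let $\eta\in(0,1/2]$, $n=2N$ and $p\in[1/n,1/2]$. There are an MH pair on three
states with $\|w\|_\infty=1/(1-\eta)$ and an indicator $f$ such that
\[
R_N(L,f)\le4p/\sqrt\eta,\qquad
\P_\nu\big(|E_n(f)-\nu(f)|\ge1/2\big)\ge p/4 .
\]
The kernel $L$ is also the DA correction of $K$.
\end{proposition}

Here $n\ge N\|w\|_\infty$. For $t=\sqrt\eta/(8p)$, the error is at least $tR_N$
with probability at least $\sqrt\eta/(32t)$. For $p=1/n$, the mean square error of
$E_n(f)$ is at least $(\eta N/128)R_N^2$. So the analogue of \eqref{eq:FV} for
finite-sample mean square errors fails, whatever the constant.

\subsection{Noisy estimators}
The square in Theorem \ref{thm:comparison}(iii) is needed even when the marginal
approximation is perfect.

\begin{proposition}\label{prop:pm}
For every $N\ge1$ there are a PM example with $w^*\equiv1$ and an indicator $f$ of
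$\theta$ with $0<S(L,f)<\infty$ such that, for all $n\le N^2$,
\[
\P_\nu\Big(|E_n(f)-\nu(f)|\ge\tfrac14\sqrt{S(L,f)/N}\Big)\ge1/2 .
\]
\end{proposition}

Both propositions are proved in Appendix \ref{app:toy}. The second makes
quantitative an observation of \cite[Section 4.1]{DL}: when the estimator is a
rescaled Bernoulli variable, the exact marginal can be a poor distribution from
which to propose.

\section{Asymptotic variance under a moment condition}\label{sec:moments}

By Corollary \ref{cor:intro}(iii), no moment of $w$ can replace the supremum in
\eqref{eq:FV}. A moment does suffice if the exact chain has a spectral gap, but the
dependence on the gap then becomes worse.

\begin{theorem}\label{thm:moments}
Let $p\in[1,\infty)$ and $s=2p/(p-1)\in(2,\infty]$.
\begin{enumerate}[(i)]
\item Let $L$ be PM or DA with spectral gap $\gamma>0$. If $w\in L^p(\nu)$ and
$f\in L^s(\nu)$, then
\[
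\Var(K,w\bar f)+\Var_\mu(w\bar f)\le
2\,(2/\gamma)^{1+1/p}\,\|w\|_{L^p(\nu)}\,\|\bar f\|_{L^s(\nu)}^2 .
\]
\item For every $\gamma\in(0,1]$ there are an MH pair on three states and a
function $f$ such that $L$ has spectral gap $\gamma$, $\nu(w^p)\le2$,
$|\bar f|\le1$ and $\Var(K,w\bar f)\ge\frac14\gamma^{-1-1/p}$.
\end{enumerate}
\end{theorem}

Part (i) is proved in Appendix \ref{app:application} and part (ii) in Appendix
\ref{app:toy}. One might expect the corrected variance of a bounded function to be
at most of the order of the relaxation time $1/\gamma$ multiplied by the usual IS
factor $1+\chi^2(\nu\,\|\,\mu)$. The case $p=1$ shows that, in the worst case, the
relaxation time has to be squared.

\section{Discussion}\label{sec:discussion}

The bounds for $E_n(f)$ assume $X_1\sim\nu$. With unbiased estimators, this means
that the initial estimate has the same size-biased law as in the stationary PM or
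DA chain. If the initial law is at most $B\nu$, the probability bounds are
multiplied by $B$. Starting from $\mu$ is not enough: in the example of Proposition
\ref{prop:tail}, all $n$ weights then vanish with probability at least $\eta/2$.

The lower bounds concern the worst case, and for a particular pair IS may do much
better than the exact chain, as the examples of \cite{FV} show. We have proved
optimality for each weight law only for MH pairs, and do not claim it for DA. We
have counted iterations and not computing time, and have not optimised the
numerical constants.

\appendix

\section{Proofs of the finite-sample orderings}\label{app:ordering}

The exact chain represents $\bar f$, up to a small remainder, as the divergence of
a flow along its transitions. The part of this flow inside $G$ can be carried by
$K$ with controlled energy, and the rest is small in $L^1$.

\subsection{Three lemmas}

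\begin{lemma}\label{lem:poisson}
Let $f\in L^2(\nu)$, and write $R_N=R_N(L,f)$. There are $u,r\in L^2(\nu)$ such that
\[
\bar f=(I-L)u+r,\qquad\|r\|_{L^2(\nu)}\le R_N,\qquad
\int(u-u')^2\,\ud(\nu\otimes L)\le2NR_N^2 .
\]
Moreover, $NR_N^2\le(1+1/N)S(L,f)$ and $NR_N^2\to S(L,f)$.
\end{lemma}

\begin{proof}
Define the polynomials
\[
U(\lambda)=\sum_{k=0}^{N-1}\Big(1-\frac kN\Big)\lambda^k,\qquad
\rho(\lambda)=\frac1N\sum_{k=1}^N\lambda^k .
\]
They satisfy $(1-\lambda)U(\lambda)=1-\rho(\lambda)$. On $[-1,1]$ we have
$-1/N\le\rho\le1$, and hence $U\ge0$. Put $u=U(L)\bar f$ and $r=\rho(L)\bar f$.
Since $r(Z_0)$ is the conditional expectation of $N^{-1}\sum_{k=1}^N\bar f(Z_k)$
given $Z_0$, its norm is at most $R_N$. Expanding the square in \eqref{eq:R} gives
$NR_N^2=2\int U\,\ud e_f$. Therefore
\[
2\cE_L(u)=2\int U\,(1-\rho)\,\ud e_f\le(1+1/N)NR_N^2\le2NR_N^2 .
\]
Finally, $U(\lambda)\le(1+1/N)/(1-\lambda)$, and
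$U(\lambda)\to1/(1-\lambda)\in(0,\infty]$ as $N\to\infty$. Together with Fatou's
lemma, these facts give the last two claims.
\end{proof}

\begin{lemma}\label{lem:max}
Let $a\in L^2(\mu\otimes K)$ satisfy $a(x,x')=-a(x',x)$, and let
$h(x)=\int a(x,x')K(x,\ud x')$. Then
$M_n(h)\le\frac72\sqrt n\,\|a\|_{L^2(\mu\otimes K)}$.
\end{lemma}

\begin{proof}
Let $(X_k)_{k\in\mathbb Z}$ be stationary, and write $\|a\|$ for the norm. Set
$a_k=a(X_k,X_{k+1})$ and
\[
V_m=\sum_{k=1}^m[h(X_k)-a_k],\qquad
W_m=\sum_{k=1}^m[h(X_k)-a(X_k,X_{k-1})].
\]
By antisymmetry,
\[
2\sum_{k=1}^mh(X_k)=V_m+W_m+a_m-a_0 .
\]
The process $V_m$ is a martingale. By reversibility, $W_n-W_m$ is a martingale as
$m$ decreases from $n$ to $0$, for the filtration $\sigma(X_j:j\ge m)$. All
increments have second moment at most $\|a\|^2$. By Doob's inequality,
$\max_{m\le n}|V_m|$ has $L^2$ norm at most $2\sqrt n\|a\|$. Writing
$W_m=W_n-(W_n-W_m)$, we see that $\max_{m\le n}|W_m|$ has $L^2$ norm at most
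$3\sqrt n\|a\|$. Finally, $\max_{m\le n}(a_m-a_0)^2\le2\sum_{k=0}^na_k^2$, whose
mean is at most $4n\|a\|^2$. Adding the three norms and dividing by two gives the
result.
\end{proof}

The next lemma passes to the self-normalised estimator without estimating its
denominator.

\begin{lemma}\label{lem:cover}
For $f\in L^1(\nu)$ and $\epsilon>0$,
\[
\P_\nu\big(|E_n(f)-\nu(f)|>\epsilon\big)\le\frac{2M_n(w\bar f)}{n\epsilon}.
\]
\end{lemma}

\begin{proof}
Put $h=w\bar f$, and define the events
\[
H_i=\Big\{\Big|\sum_{k=i}^{i+n-1}h(X_k)\Big|>\epsilon\sum_{k=i}^{i+n-1}w(X_k)\Big\},
\qquad1\le i\le n .
\]
The probability in question is $\P_\nu(H_1)$. By stationarity, it equals
$\E_\mu[w(X_i)\one_{H_i}]$ for every $i$. If some $H_i$ occurs, let $j$ be the
smallest such index. Then
\begin{align*}
\epsilon\sum_{i=1}^nw(X_i)\one_{H_i}
&\le\epsilon\sum_{k=j}^{j+n-1}w(X_k)
\le\Big|\sum_{k=j}^{j+n-1}h(X_k)\Big|\\
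&\le\max_{1\le i\le n}\Big|\sum_{k=i}^nh(X_k)\Big|
+\max_{1\le i\le n}\Big|\sum_{k=n+1}^{n+i}h(X_k)\Big| .
\end{align*}
The resulting inequality is trivial if no $H_i$ occurs. By reversibility and
stationarity, each maximum has expectation $M_n(h)$ under $\P_\mu$.
\end{proof}

\subsection{The orderings}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $\ell$ be a symmetric version of the density, with respect to $\mu\otimes K$,
of the restriction of $\nu\otimes L$ to $G^2\setminus\Delta$. Take $u$ and $r$ from
Lemma \ref{lem:poisson}, with $u$ finite everywhere, and let
$D=\int(u-u')^2\,\ud(\nu\otimes L)\le2NR_N^2$. Define
\[
a=\ell\,(u-u'),\qquad h_1(x)=\int a(x,x')K(x,\ud x'),\qquad h_2=w\bar f-h_1 .
\]
The function $a$ is antisymmetric, and $\int|a|\,\ud(\mu\otimes K)\le\sqrt D$. For
any measurable $\phi$ with $|\phi|\le1$, the decomposition of $\bar f$ gives
\[
\mu(\phi h_2)=\nu(\phi r)+\int_{\X^2\setminus G^2}\phi\,(u-u')\,\ud(\nu\otimes L).
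\]
The domain of the last integral has measure at most $2\delta$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:h2}
n^{-1}M_n(h_2)\le\mu(|h_2|)\le R_N+\sqrt{2\delta D}\le(1+2\sqrt{N\delta})R_N .
\end{equation}
Since $\ell\le c$, we have $\int a^2\,\ud(\mu\otimes K)\le cD$. Lemma \ref{lem:max}
gives
\[
n^{-1}M_n(h_1)\le\tfrac72\sqrt{cD/n}\le5\sqrt{Nc/n}\,R_N .
\]
Adding the two bounds proves \eqref{eq:L1}, and Lemma \ref{lem:cover} then gives
\eqref{eq:weak}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:aug}]
Define $a$, $h_1$ and $h_2$ as above. The proof of \eqref{eq:h2} did not use the
bound on $\ell$, so it remains valid. Let
\[
\dot a(\theta,\theta')=\iint a\,\ud Q_\theta\,\ud Q_{\theta'},\qquad
\dot h(\theta)=\int h_1(\theta,y)Q_\theta(\ud y)
=\int\dot a(\theta,\theta')\dot K(\theta,\ud\theta').
\]
The Cauchy--Schwarz inequality with conditions (a) and (b) gives, respectively,
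\[
\dot a^2\le c\iint\ell\,(u-u')^2\,\ud Q_\theta\,\ud Q_{\theta'},\qquad
h_1(x)^2\le c\int\ell\,(u-u')^2\,K(x,\ud x').
\]
Hence $\int\dot a^2\,\ud(\dot\mu\otimes\dot K)\le cD$ and $\mu(h_1^2)\le cD$.

As $\dot a$ is antisymmetric, Lemma \ref{lem:max} for $\dot K$ gives
$M_n(\dot h)\le\frac72\sqrt{ncD}$. Conditionally on all the $\theta$-coordinates of
the stationary chain, the variables $(h_1-\dot h)(X_k)$ are independent and
centred. Doob's inequality therefore gives $M_n(h_1-\dot h)\le2\sqrt{ncD}$. Thus
\[
n^{-1}M_n(h_1)\le\tfrac{11}2\sqrt{cD/n}\le8\sqrt{Nc/n}\,R_N,
\]
and we conclude as before.
\end{proof}

\section{Proofs for pseudo-marginal and delayed-acceptance chains}
\label{app:application}

For DA, the definition gives
\begin{equation}\label{eq:da}
\nu\otimes L\le(w\wedge w')\,\mu\otimes K\qquad\text{off }\Delta .
\end{equation}
For PM, let $\Lambda=\ud\theta\,\ud\theta'\,Q_\theta(\ud y)Q_{\theta'}(\ud y')$.
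Then $\nu\otimes L=(\kappa w\wedge\kappa'w')\Lambda$ off $\Delta$, while
$\mu\otimes K\ge(\kappa\wedge\kappa')\Lambda$. Consequently
\begin{equation}\label{eq:pm}
\nu\otimes L\le\big(w\one_{\{\kappa\le\kappa'\}}+w'\one_{\{\kappa>\kappa'\}}\big)\,
\mu\otimes K\qquad\text{off }\Delta .
\end{equation}
In both cases,
\begin{equation}\label{eq:dom}
\nu\otimes L\le(w\vee w')\,\mu\otimes K\qquad\text{off }\Delta .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:comparison}]
(i) By \eqref{eq:dom}, Assumption \ref{a:general} holds with $c=c_N(w)$,
$G=\{w\le c\}$ and $\delta=1/N$. Theorem \ref{thm:general} applies with
$\Gamma\le8$.

(ii) Take $c=c_N(w^*)$, $G=\{w^*\le c\}\times\mathbf Y$ and $\delta=1/N$. By
\eqref{eq:da}, $\ell(x,x')\le w(x')\one_G(x')$. Integrating over $y'$ gives both
conditions of Assumption \ref{a:aug}. Theorem \ref{thm:aug} applies with
$\Gamma\le11$.

(iii) Let $(\dot\nu q)(\theta)=\int\dot\nu(\theta')q(\theta',\theta)\,\ud\theta'$ be
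the stationary density of the PM proposals. Its ratio to $\dot\nu$ also appears in
the variance lower bound of \cite[Theorem 2]{Sherlock}. Take $c=Nc_N(w^*)$ and
\[
G=\{w^*\le c_N(w^*),\ \dot\nu q\le N\dot\nu\}\times\mathbf Y .
\]
Since $\dot\nu q$ integrates to one, $\dot\nu(\dot\nu q>N\dot\nu)\le1/N$, so we may
take $\delta=2/N$. Condition (a) follows from \eqref{eq:pm}, because $\kappa$ and
$\kappa'$ do not depend on $y$ or $y'$.

For (b), note that $\int\ell(x,x')K(x,\ud x')$ is the $\mu$-density of the first
marginal of the restricted measure $\nu\otimes L$. As
$\nu\otimes L\le\kappa'w'\Lambda$ off $\Delta$, this marginal is at most
\[
\one_G\,(\dot\nu q)(\theta)\,\ud\theta\,Q_\theta(\ud y)
\le\one_G\,Nw^*(\theta)\,\mu(\ud x)\le c\,\mu(\ud x).
\]
Theorem \ref{thm:aug} applies with $\Gamma\le9+2\sqrt2<12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moments}(i)]
By H\"older's inequality, $\mu(w^2\bar f^2)=\nu(w\bar f^2)<\infty$. Let
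$\alpha=2p/(p+1)\in[1,2)$, which is the exponent conjugate to $s$. Let $g$ be
bounded with $\nu$-median zero. We apply the Poincar\'e inequality to a power of
$g$, as in the extrapolation argument of \cite{Matousek}.

The function $\phi=g_+^{\alpha/2}$ vanishes on a set of measure at least $1/2$, so
$\nu(\phi^2)\le2\Var_\nu(\phi)\le2\cE_L(\phi)/\gamma$. Also
$(\phi-\phi')^2\le|g_+-g_+'|^\alpha$, since $\alpha/2\le1$. The same bounds hold for
$g_-$. Since $|g_+-g_+'|+|g_--g_-'|=|g-g'|$ and $\alpha\ge1$, adding them gives
\[
\nu(|g|^\alpha)\le\gamma^{-1}\int|g-g'|^\alpha\,\ud(\nu\otimes L).
\]
We have $2/\alpha=1+1/p$ and $\alpha/(2-\alpha)=p$. By H\"older's inequality and
\eqref{eq:dom},
\begin{align*}
\|g\|_{L^\alpha(\nu)}^2
&\le\gamma^{-1-1/p}\int\frac{(g-g')^2}{w\vee w'}\,\ud(\nu\otimes L)\,
\Big(\int(w\vee w')^p\,\ud(\nu\otimes L)\Big)^{1/p}\\
&\le(2/\gamma)^{1+1/p}\,\|w\|_{L^p(\nu)}\,\cE_K(g).
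\end{align*}
Now $|\mu(w\bar fg)|=|\nu(\bar fg)|\le\|\bar f\|_{L^s(\nu)}\|g\|_{L^\alpha(\nu)}$.
Adding a constant to $g$ changes neither $\mu(w\bar fg)$ nor $\cE_K(g)$, so
\eqref{eq:var} for $(\mu,K)$ proves the claim.
\end{proof}

\section{The construction for an arbitrary weight law}\label{app:lower}

The space consists of copies of an interval, which we call sheets. Each sheet
carries the prescribed weight law. The main sheet communicates with each of the
others only through a gate on which the weight is large. The exact chain finds a
gate at a rate given by its $\nu$-measure, and the approximate chain at a rate given
by its $\mu$-measure.

\subsection{The chains}
Let $J=\{1\}$ or $J=\{1,2,\dots\}$. Suppose that we are given integers $N_j\ge2$
and masses $m_j$, for $j\in J$, with
\begin{equation}\label{eq:param}
N_{j+1}\ge2N_j,\qquad m_j\ge1/N_j,\qquad m_0:=1-\sum_{j\in J}m_j\ge1/2 .
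\end{equation}
For $z\in(0,1)$ let $v(z)=\min\{c\ge0:F((c,\infty))\le z\}$. This function is
positive and non-increasing, it has law $F$ under Lebesgue measure, and
$v(1/N)=c_N$ for $N\ge2$. Let $\nu_0$ be uniform on $(0,1)$. Let $\mu_0$ be the
probability on $(0,2)$ which has density $1/v$ on $(0,1)$ and spreads the remaining
mass uniformly on $[1,2)$.

The sheets are $A_j=\{j\}\times(0,2)$, for $j\in\{0\}\cup J$, and $\X$ is their
union. On $A_j$, set $\nu=m_j\nu_0$ and $\mu=m_j\mu_0$. Then $w(j,z)=v(z)$ for
$z<1$, so the weight law is $F$. The gates are
\[
B_j=\{0\}\times(\delta_j,2\delta_j),\qquad\delta_j=1/(12N_j),\qquad j\in J .
\]
They are disjoint, and
\begin{equation}\label{eq:gate}
b_j:=\nu(B_j)=m_0\delta_j\ge1/(24N_j),\qquad\mu(B_j)\le\delta_j/c_{N_j}.
\end{equation}
Partition $\X$ into the cells $C_j=A_j\cup B_j$, for $j\in J$, and
$C_0=A_0\setminus\bigcup_jB_j$. Write $A(x)$ and $C(x)$ for the sheet and the cell
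containing $x$. The proposal is $q=(P_0+P_1+P_2)/3$, where
\[
P_0(x,\cdot)=\mu(\cdot\mid A(x)),\qquad
P_1(x,\cdot)=\nu(\cdot\mid A(x)),\qquad
P_2(x,\cdot)=\nu(\cdot\mid C(x)).
\]
It has a density with respect to the product of counting and Lebesgue measure. Let
$(K,L)$ be the resulting MH pair. The kernel $P_0$ is $\mu$-reversible, and $P_1$
and $P_2$ are $\nu$-reversible. The MH formula therefore gives
\begin{equation}\label{eq:minor}
K(x,\cdot)\ge\tfrac13P_0(x,\cdot),\qquad\cE_L\ge\tfrac13(\cE_{P_1}+\cE_{P_2}).
\end{equation}
The first inequality holds wherever the density of $\mu$ is positive, and under
$\P_\nu$ the chain stays in this set almost surely.

\subsection{The two estimates}

\begin{lemma}\label{lem:exact}
For signs $\sigma_j\in\{-1,1\}$, the function
$f_\sigma=\sum_{j\in J}\sigma_j\one_{A_j}$ satisfies
\[
S(L,f_\sigma)\le294\sum_{j\in J}\big(\sigma_j-\nu(f_\sigma)\big)^2m_j^2N_j .
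\]
\end{lemma}

\begin{proof}
For bounded $g$, let $g_H$ be its $\nu$-average over a set $H$. The forms
$\cE_{P_1}(g)$ and $\cE_{P_2}(g)$ are the expected conditional variances of $g$
given the sheet and the cell. By \eqref{eq:minor} and Jensen's inequality,
\begin{align*}
3\cE_L(g)&\ge\sum_{j\in J}\Big[b_j(g_{B_j}-g_{A_0})^2
+\frac{b_jm_j}{b_j+m_j}(g_{A_j}-g_{B_j})^2\Big]\\
&\ge\sum_{j\in J}\frac{(g_{A_j}-g_{A_0})^2}{2/b_j+1/m_j}
\ge\sum_{j\in J}\frac{(g_{A_j}-g_{A_0})^2}{49N_j}.
\end{align*}
The second step is the Cauchy--Schwarz inequality, and the third uses
\eqref{eq:param} and \eqref{eq:gate}. On the other hand,
\[
\nu(\bar f_\sigma g)=\sum_{j\in J}m_j\big(\sigma_j-\nu(f_\sigma)\big)
(g_{A_j}-g_{A_0}).
\]
Apply the Cauchy--Schwarz inequality to this sum, and use \eqref{eq:var}.
\end{proof}

\begin{lemma}\label{lem:avoid}
If $j\in J$ and $n\le N_jc_{N_j}$, then $\P_\nu(X_1,\dots,X_n\notin A_j)\ge1/4$.
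\end{lemma}

\begin{proof}
By \eqref{eq:minor}, $K=\frac13P_0+\frac23K'$ for a Markov kernel $K'$. Realise the
chain by tossing an independent coin at each step, and let $X_\tau$ be the first
state drawn from $P_0$.

For $i\in J$ and $x\notin C_i$, we have $K(x,C_i)\le q(x,C_i)$ and $P_2(x,C_i)=0$.
Hence $\frac23K'(x,C_i)\le\frac13P_1(x,C_i)\le\delta_i/3$. It follows that
\begin{equation}\label{eq:before}
\P_\nu(X_k\in C_i\text{ for some }k<\tau)
\le\nu(C_i)+\frac{\delta_i}3\sum_{k\ge0}\Big(\frac23\Big)^k\le m_i+2\delta_i .
\end{equation}
In particular, $\P_\nu(X_{\tau-1}\in A_i)\le2m_i$ for $i\in J$. This also holds for
$i=0$, since $m_0\ge1/2$. Given $X_{\tau-1}\in A_i$, the state $X_\tau$ has law
$\mu(\cdot\mid A_i)$. So the law of $X_\tau$ is at most $2\mu$. By the strong Markov
property and invariance, the same is true of $X_{\tau+k}$ for every $k\ge0$.

If $C_j$ is not visited before time $\tau$, then $X_\tau\notin A_j$. The sheet $A_j$
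can be entered only from $B_j$. Thus a visit to $A_j$ by time $n$ requires either
the event in \eqref{eq:before} with $i=j$, or that one of
$X_\tau,\dots,X_{\tau+n-1}$ lies in $B_j$. By \eqref{eq:gate}, the total probability
is at most
\[
m_j+2\delta_j+2n\delta_j/c_{N_j}\le\tfrac12+\tfrac1{12}+\tfrac16=\tfrac34 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) Take $J=\{1\}$, $N_1=N$, $m_1=m$ and $A=A_1$. The two lemmas give the upper
bound on $S(L,\one_A)$ and the probability bound. Since
$\cE_L(\one_A)\le\nu(B_1)\le1/(12N)$, the choice $g=\one_A$ in \eqref{eq:var} gives
$S(L,\one_A)\ge24m^2(1-m)^2N\ge6m^2N$.

(ii) Increasing $\epsilon_N$ strengthens the claim, so assume that
$\epsilon_N\ge N^{-1/2}$. Take $J=\{1,2,\dots\}$, and choose $N_j\ge2$ with
$N_{j+1}\ge2N_j$ and $\epsilon_{N_j}\le2^{-j-1}$. Put
$m_j=\epsilon_{N_j}/\sqrt{N_j}$. Then \eqref{eq:param} holds and
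$\sum_jm_j^2N_j<\infty$. By Lemma \ref{lem:exact}, $S(L,f_\sigma)<\infty$ for every
$\sigma$.

Let $n_j=\lfloor N_jc_{N_j}\rfloor$ and
\[
p_j(\sigma)=\P_\nu\big(|E_{n_j}(f_\sigma)-\nu(f_\sigma)|\ge m_j\big).
\]
Changing the sign $\sigma_j$ changes $\nu(f_\sigma)$ by $2m_j$. It does not change
$E_{n_j}(f_\sigma)$ on the event of Lemma \ref{lem:avoid}. So the two corresponding
values of $p_j$ have sum at least $1/4$. For independent uniform signs, the mean of
$p_j(\sigma)$ is therefore at least $1/8$. By the reverse Fatou lemma, the mean of
$\limsup_jp_j(\sigma)$ is at least $1/8$. Hence
$\limsup_jp_j(\sigma)\ge1/8$ for some $\sigma$, and we take $f=f_\sigma$.
\end{proof}

\section{Toy examples}\label{app:toy}

Suppose that $\nu$ is carried by two points $x_0,x_1$ with masses $1-p$ and $p$.
Then \eqref{eq:var} gives
\begin{equation}\label{eq:two}
S(L,\one_{\{x_1\}})=\frac{2p^2(1-p)^2}{\nu(x_0)L(x_0,x_1)} .
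\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:tail}]
On $\{0,1,2\}$, take $f=\one_{\{1\}}$ and
\[
\nu=(1-p,\,p,\,0),\qquad\mu=(1-\eta)\nu+(0,0,\eta).
\]
Let $q(i,j)=\eta/(2n\mu(i))$ when $|i-j|=1$, and put the remaining mass on
$q(i,i)$. This defines a Markov kernel, because every $\mu(i)$ is at least
$\eta/n$. It is $\mu$-reversible, so $K=q$. Both MH and DA accept all moves between
$0$ and $1$ and reject moves to $2$. Since $\nu(0)L(0,1)\ge\eta/(2n)$,
\eqref{eq:two} gives $S(L,f)\le4np^2/\eta$. Thus
$R_N(L,f)^2\le2S(L,f)/N\le16p^2/\eta$.

With probability $p$, the $K$-chain starts at $1$. With probability $1/2$, its first
jump is then to $2$. It stays there for $n$ further steps with probability
$(1-\frac1{2n})^n\ge1/2$. On this event, $E_n(f)=1$ and the error is $1-p\ge1/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pm}]
Let $p=1/(4N)$, $\mathbf T=\{0,1\}$ and $\dot\mu=(1-p,p)$. Let $q$ be uniform and
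$f=\one_{\{\theta=1\}}$. The auxiliary variable is the weight itself:
$w(\theta,y)=y$. At $\theta=0$ let $y=1$. At $\theta=1$ let $y=(1-p)/p$ with
probability $p/(1-p)$, and $y=0$ otherwise. Then $w^*\equiv1$, and $\nu$ is carried
by $x_0=(0,1)$ and $x_1=(1,(1-p)/p)$, with masses $1-p$ and $p$.

The PM chain accepts all proposals between these two points, so
$\nu(x_0)L(x_0,x_1)=p/2$. By \eqref{eq:two}, $S(L,f)\le4p$, and hence
$\sqrt{S(L,f)/N}\le4p$.

Under $\P_\nu$, the $\theta$-coordinate of the $K$-chain is stationary. So
$X_1=x_1$ with probability $p$, and each later state equals $x_1$ with probability
$p^2/(1-p)\le2p^2$. For $n\le N^2$, the probability of a visit to $x_1$ by time $n$
is at most $p+2np^2\le3/8$. Without such a visit, $E_n(f)=0$ and the error is $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moments}(ii)]
On $\{-1,0,1\}$, let $f(x)=x$, $q(\pm1,0)=1$ and $q(0,\pm1)=1/2$. For
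$b\in(0,1/2]$ let $\pi_b=(\frac{1-b}2,b,\frac{1-b}2)$. The MH kernel for $\pi_b$
moves from $\pm1$ to $0$ with probability $b/(1-b)$, and always leaves $0$. Its
eigenvalues are $1$, $1-b/(1-b)$ and $-b/(1-b)$, and $f$ is an eigenfunction for the
second.

Take $\nu=\pi_b$ with $b=\gamma/(1+\gamma)$, and $\mu=\pi_d$ with $d=b^{1+1/p}$.
Then $L$ has spectral gap $\gamma$. The weights are $w(0)=b^{-1/p}$ and
$w(\pm1)=(1-b)/(1-d)\le1$, so $\nu(w^p)\le2$. Since $w\bar f$ is a multiple of $f$,
\[
\Var(K,w\bar f)=\frac{(1-b)^2}{1-d}\cdot\frac{2-3d}d\ge\frac1{4d}
\ge\tfrac14\gamma^{-1-1/p}.\qedhere
\]
\end{proof}

\end{document}
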